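\documentclass[11pt]{article}
\usepackage[margin=0.8in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\hL}{\widehat{\mathcal{L}}}
\newcommand{\loo}{\mathrm{loo\text{-}CMI}}
\newcommand{\floo}{\mathrm{floo\text{-}CMI}}
\newcommand{\KL}[2]{\mathrm{KL}(#1\,\|\,#2)}
\newcommand{\exc}{\mathrm{exc}}
\newcommand{\gen}{\mathrm{gen}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sI}{\mathsf{I}}
\newcommand{\sJ}{\mathsf{J}}

\title{Leave-One-Out Conditional Mutual Information\\ Recovers Rademacher Complexity in Classification}
\author{Claude}
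\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether information theoretic bounds can certify the rates of uniform convergence beyond VC classes. For every class of probabilistic binary classifiers with worst-case Rademacher complexity $\rho\ge n^{-1/2}$, we construct a learner whose excess risk and leave-one-out conditional mutual information (loo-CMI) bound are both $O(\rho\log^2 n)$. No learner makes their sum smaller than $\rho/5$ on all distributions. We use the bound exactly as stated by Rammal et al., with the expectation over the data outside the square root, and this placement is essential. With the expectation inside, the best bound that can be guaranteed for a learner attaining the Rademacher rate is $\rho^{1/2}$ in weight space. In function space it is $\rho^{2/3}$, for classes whose probabilities stay away from $0$ and $1$. Both orders are sharp up to logarithms, and both hold for the standard supersample CMI as well. The lower bounds allow improper learners and arbitrary noise.
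\end{abstract}

\section{Introduction}

Information theoretic bounds control the generalization gap by how much a model reveals about its training set \cite{russo,xu,sz}. Rammal et al.\ \cite{rammal} and Haghifam et al.\ \cite{haghifam22} showed that it is enough to measure what the model reveals about the index of one omitted example. Rammal et al.\ measure this both in the weights and in the predictions, after adding noise. In their experiments the first bound is vacuous and the second is not. This raises two questions. How tight can these bounds be, if the learner and the noise are chosen as well as possible? And how much is gained by passing from weights to predictions?

The natural benchmark is uniform convergence. For VC classes, conditional mutual information (CMI) recovers it up to a logarithm \cite{sz}. Kernel machines and norm-bounded networks, however, are real-valued and have complexity at every scale, which their Rademacher complexity $\rho$ summarizes. Describing such a model to precision $\gamma$ takes about $n\rho^2/\gamma^2$ bits. The resulting guarantee is $\gamma+\rho/\gamma$, which is at best of order $\sqrt\rho$. Worse, in stochastic convex optimization every rate-optimal proper learner can have a CMI bound of constant order \cite{attias}. Existing remedies change the bound, by chaining or by lossy compression \cite{asadi,hafez,sefid}.

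\paragraph{Contributions.}
We show that in classification the bound of \cite{rammal} needs no change. For every class of probabilistic classifiers, it certifies the Rademacher rate for a suitable improper learner, and it cannot certify a better rate (Theorem~\ref{thm:main}). The construction expands a classifier into binary ``digits'' and learns only the $k$th digit, with probability $2^{-k}$.

We then determine what is lost when the information is averaged over the data before the square root is taken, as in \cite{sz,haghifam22}. The loss is polynomial, and it differs between weights and predictions (Theorems~\ref{thm:upper} and~\ref{thm:lower}). Table~\ref{tab:main} collects the results. A single class of linear predictors witnesses all four lower bounds.

\begin{table}[h]
\centering
\begin{tabular}{llcc}
\toprule
Bound & Learner & Optimal order & At $\rho=n^{-1/2}$\\
\midrule
$\E\sqrt{\loo}$ or $\E\sqrt{\floo}$ & arbitrary & $\rho$ & $n^{-1/2}$\\
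$\sqrt{\E\,\floo}$ or $\sqrt{\text{functional CMI}/n}$ & arbitrary & $\rho^{2/3}$ & $n^{-1/3}$\\
$\sqrt{\E\,\loo}$ or $\sqrt{\mathrm{CMI}/n}$ & arbitrary & $\rho^{1/2}$ & $n^{-1/4}$\\
$\E\sqrt{\loo}$ & proper & $1$ & $1$\\
\bottomrule
\end{tabular}
\caption{\textbf{The best bound for a learner with excess risk of order $\rho$.} Entries are worst cases over classes $\F\subseteq[-\frac12,\frac12]^{\X}$ of Rademacher complexity at most $\rho$. Powers of $\log n$ are ignored.}
\label{tab:main}
\end{table}

\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$. Logarithms are natural, and $C,c$ are positive absolute constants that may change from line to line. A sequence $z$ with its $u$th entry removed is $z_{-u}$. Unless stated otherwise, $n\ge8$.

\subsection{Problem Formulation}

Let $\X$ be a standard Borel space and $\Z=\X\times\{\pm1\}$. A \emph{probabilistic classifier} is a measurable $f:\X\to[-1,1]$. It predicts $+1$ with probability $(1+f(x))/2$, so its expected zero-one loss is
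\[
\ell(f,(x,y))=\frac{1-yf(x)}{2}.
\]
Its risk under $\cP$ is $\cL(f)$, and its average loss on a sample $s$ is $\hL(f,s)$.

Let $\F$ be a nonempty class of such functions. We assume that $\F$ has a countable subset of which every member of $\F$ is a pointwise sequential limit. Our learners use only this subset, so they are measurable. With independent uniform signs $\sigma_i$, put
\[
R_n(\F)=\sup_{x_1,\dots,x_n}\E\sup_{f\in\F}\frac1n\sum_{i=1}^n\sigma_if(x_i),
\qquad
\rho=\max\{R_n(\F),n^{-1/2}\}\le1 .
\]
If two members of $\F$ differ by a constant amount at some point, then $\rho$ and $R_n(\F)$ have the same order.

A \emph{learner} $\A$ maps $n-1$ examples to random weights $W$ in some measurable space. The weights assign to each input $x$ a distribution on $[-1,1]$, with mean $g_W(x)$. Given $W$, predictions are drawn independently from these distributions. Noise that is correlated across inputs can be included in $W$. Since the loss is affine, we identify the loss of $W$ with that of $g_W$. The learner is \emph{proper} if $g_W\in\F$ always. For $s\sim\cP^{n-1}$ and $W=\A(s)$, define
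\[
\exc_\cP(\A)=\E\cL(W)-\inf_{f\in\F}\cL(f),
\qquad
\gen_\cP(\A)=\big|\E[\cL(W)-\hL(W,s)]\big| .
\]

\subsection{Conditional Mutual Information Bounds}

Fix $z\in\Z^n$. Let $U$ be uniform on $[n]$, let $W=\A(z_{-U})$, and let $V$ be the vector of predictions on all $n$ inputs of $z$. Following \cite{rammal}, set
\[
\loo(\A,z)=I(W;U\mid z),\qquad \floo(\A,z)=I(V;U\mid z).
\]
For $z\sim\cP^n$ we call
\[
\sB_\cP(\A)=\E\sqrt{\loo(\A,z)},\qquad \sB^f_\cP(\A)=\E\sqrt{\floo(\A,z)}
\]
the \emph{pointwise} bounds.

\begin{theorem}[Theorems 3.1 and 3.2 of \cite{rammal}]\label{thm:source}
For any loss with values in $[0,1]$,
\[
\gen_\cP(\A)\le\frac{n}{\sqrt2\,(n-1)}\,\sB^f_\cP(\A)\le\frac{n}{\sqrt2\,(n-1)}\,\sB_\cP(\A).
\]
\end{theorem}

The prefactor is less than $1$ for $n\ge4$.

In the supersample setting of \cite{sz}, $\tilde Z$ consists of $n-1$ pairs of independent examples. A uniform $S\in\{0,1\}^{n-1}$ selects one example from each pair for training, and $\tilde V$ denotes the predictions on all of $\tilde Z$. We consider four \emph{averaged} quantities:
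\[
\sI_\cP=\E\,\loo,\quad \sI^f_\cP=\E\,\floo,\quad
\sJ_\cP=\frac{I(W;S\mid\tilde Z)}{n-1},\quad
\sJ^f_\cP=\frac{I(\tilde V;S\mid\tilde Z)}{n-1}.
\]
Each is at least $\frac12\gen_\cP(\A)^2$ \cite{sz,haru,haghifam22}. Given the labels, predictions and their losses determine each other. Our statements about $\sI^f$ and $\sJ^f$ therefore also apply to the evaluated CMI of \cite{haghifam22} and \cite{sz}.

\section{Recovering The Rademacher Bound}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $\F$ be any class of probabilistic classifiers.
\begin{enumerate}
\item[(a)] There is a learner $\A$ such that, for every $\cP$, each of
\[
\E\Big[\hL(W,s)-\inf_{f\in\F}\hL(f,s)\Big],\qquad \sB_\cP(\A),\qquad \exc_\cP(\A)
\]
is at most $C\rho\log^2n$.
\item[(b)] Every learner satisfies $\sup_\cP\big[\exc_\cP(\A)+\sB^f_\cP(\A)\big]\ge R_n(\F)/5$.
\end{enumerate}
\end{theorem}

Part (a) concerns the weights and part (b) the predictions, so together they determine what either pointwise bound can certify, class by class. There is no assumption of convexity or finite dimension, and none on how the entropy of $\F$ grows. The learner is built in three steps. Lemmas~\ref{lem:digits} and~\ref{lem:level} hold for all $n\ge4$.

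\subsection{Expanding A Classifier Into Digits}

Let $\Omega$ be a set of $4n$ points such that each point of $[-1,1]$ is within $1/(4n)$ of $\Omega$. A \emph{word} of length $t$ is an element of $(\X\times\Omega)^t$. It is a word \emph{over a sample} if its $\X$-entries are inputs of that sample. Let $\kappa\ge0$ be the largest integer with $2^\kappa\le1/\rho$.

\begin{lemma}\label{lem:digits}
For $1\le k\le\kappa$ there are an integer $1\le t_k\le C4^kn\rho^2\log n$ and a map $b_k$ from words of length $t_k$ to probabilistic classifiers, with the following property. For every $f\in\F$ and every sample of at most $n$ inputs, there are words $\omega_1,\dots,\omega_\kappa$ over the sample such that
\[
\Big|f-\sum_{k=1}^{\kappa}2^{-k}b_k(\omega_k)\Big|\le2^{-\kappa}\quad\text{on the sample.}
\]
\end{lemma}

Each digit $b_k(\omega_k)$ is itself a classifier, and the coefficients sum to less than one. They can thus be used as probabilities, which the increments of an ordinary chaining argument do not allow. We set $\pi_k=2^{-k}$ for $1\le k\le\kappa$, and $\pi_0=2^{-\kappa}$.

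\subsection{Learning One Digit}

Let $\A_0$ always output the zero function, and put $\eta_0=0$. For $k\ge1$ put
\[
\eta_k=\sqrt{t_k\log(4n^2)/n}\le C2^k\rho\log n .
\]
Given a sample $s$, a \emph{code} is a list of $t_k$ pairs, each made of an index of $s$ and a point of $\Omega$. A code specifies a word $\omega$ over $s$. The learner $\A_k$ draws a code with probability proportional to
\begin{equation}\label{eq:gibbs}
\exp\Big(-\eta_k\sum_i\ell(b_k(\omega),s_i)\Big),
\end{equation}
outputs $W=(k,\omega)$, and predicts with $b_k(\omega)$. Its output law does not depend on the order of $s$. Since $\kappa\le\log n$, for every $k_0\ge0$ we have
\begin{equation}\label{eq:sums}
\sum_k\pi_k\eta_k\le C\rho\log^2n,
\qquad
\sum_{k\le k_0}\pi_k\eta_k^2\le C2^{k_0}\rho^2\log^2n .
\end{equation}

\begin{lemma}\label{lem:level}
The learners $\A_0,\dots,\A_\kappa$ have the following properties.
\begin{enumerate}
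\item[(a)] Let $z\in\Z^n$. If $\A(z_{-u})$ and $\A_k(z_{-u})$ have the same law for all but $\beta n$ indices $u$, then
\[
\loo(\A,z)\le3\eta_k^2+\beta\log(en).
\]
\item[(b)] For every $s\in\Z^{n-1}$, $\ \sum_k\pi_k\,\E\hL(\A_k(s),s)\le\inf_{f\in\F}\hL(f,s)+C\rho\log^2n$.
\item[(c)] For every $\cP$, $\ \sum_k\pi_k\,\exc_\cP(\A_k)\le C\rho\log^2n$.
\end{enumerate}
\end{lemma}

The bound for the $k$th digit is about $2^k\rho$, and this digit is needed with probability $2^{-k}$. If we may draw $k\sim\pi$ first and apply Theorem~\ref{thm:source} to each outcome separately, we already obtain the Rademacher rate.

\subsection{Choosing The Digit From The Data}

To apply Theorem~\ref{thm:source} to one learner, we read $k$ from the order of the examples. Conditioning on $z$ then nearly fixes $k$.

Fix a Borel linear order on $\Z$. For a finite sequence $s$, let $\xi(s)$ be the probability that a uniformly random rearrangement of $s$ strictly precedes $s$ lexicographically. For i.i.d.\ data, conditionally on the multiset of entries, $\xi(s)$ is uniform on $\{0,1/G,\dots,(G-1)/G\}$, where $G$ is the number of distinct rearrangements. This is the idea behind the randomness extractor of Elias \cite{elias}. We need the further fact that $\xi$ is stable under deletion.

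\begin{lemma}\label{lem:seed}
Every finite sequence $s$ satisfies $\sum_u|\xi(s_{-u})-\xi(s)|\le9$.
\end{lemma}

Let $K(s)=k$ if $2^{-k}\le\xi(s)<2^{-k+1}$ with $1\le k\le\kappa$, and let $K(s)=0$ if $\xi(s)<2^{-\kappa}$. The learner of Theorem~\ref{thm:main}(a) runs $\A_{K(s)}$ on $s$. The one exception is a sample whose examples are all identical, on which it outputs the constant classifier equal to their label.

\subsection{Extension To Several Labels}

With $q$ labels, a classifier maps $\X$ to the probability simplex in $\mathbb R^q$, and $\ell(f,(x,y))=1-f_y(x)$.

\begin{corollary}\label{cor:multi}
Suppose that each coordinate class $\{f_y:f\in\F\}$ has Rademacher complexity at most $\rho$, where $n^{-1/2}\le\rho\le1$. Then Theorem~\ref{thm:main}(a) holds with the bound $Cq^{3/2}\rho\log^2n$.
\end{corollary}

\section{Averaged Information In Weights And Predictions}

We return to two labels. The learner above may reveal a great deal, but it does so rarely. Such behavior is cheap for the pointwise bounds and expensive for the averaged ones. We now determine how much of this expense is unavoidable.

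\subsection{Upper Bounds}

\begin{theorem}\label{thm:upper}
Let $\F$ be any class of probabilistic classifiers.
\begin{enumerate}
\item[(a)] There is a learner such that, for every $\cP$,
\[
\exc_\cP\le C\rho\log^2n\qquad\text{and}\qquad\max\{\sI_\cP,\sJ_\cP\}\le C\rho\log^2n .
\]
\item[(b)] If $|f|\le1-\delta$ for all $f\in\F$, where $0<\delta\le\frac12$, there is a learner such that, for every $\cP$,
\[
\exc_\cP\le C\rho\log^2n\qquad\text{and}\qquad\max\{\sI^f_\cP,\sJ^f_\cP\}\le C\delta^{-1/3}\rho^{4/3}\log^2n .
\]
\end{enumerate}
\end{theorem}

The condition in (b) holds with constant $\delta$ for models with bounded logits. The exponent comes from treating coarse and fine digits differently. Sampling one of the digits of weight at least $\varepsilon$ costs information $\rho^2/\varepsilon$. The finer digits are averaged over subsamples and added to the output, where the randomness of the predicted labels hides them at cost $\varepsilon^2$. The two costs balance at $\varepsilon=\rho^{2/3}$.

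\subsection{Lower Bounds}

Let $D=n^2$ and $\X=[n]\times\{\pm1\}^D$. For $n^{-1/2}\le r\le\frac12$, consider the convex class of linear predictors
\[
\F_r=\Big\{(j,v)\mapsto\langle w_j,v\rangle\ :\ \sum_{j=1}^n\|w_j\|_1^2\le nr^2,\ \ \max_j\|w_j\|_1\le\tfrac12\Big\}.
\]
Up to a logarithm, both its Rademacher complexity and its minimax excess risk equal $r$.

\begin{lemma}\label{lem:class}
We have $r\le R_n(\F_r)\le3r\sqrt{\log n}$, and every learner has $\sup_\cP\exc_\cP\ge r/5$.
\end{lemma}

\begin{theorem}\label{thm:lower}
Let $r\sqrt{\log n}\le\alpha\le1/32$. Let $\A$ be any learner with $\exc_\cP(\A)\le\alpha$ relative to $\F_r$ for every $\cP$. Then:
\begin{enumerate}
\item[(a)] $\sup_\cP\sI_\cP$ and $\sup_\cP\sJ_\cP$ are at least $c\,r^4/\alpha^3$;
\item[(b)] $\sup_\cP\sI^f_\cP$ and $\sup_\cP\sJ^f_\cP$ are at least $c\,r^4/(\alpha^2\max\{\alpha,r^{2/3}\})$;
\item[(c)] $\sup_\cP\sB^f_\cP\ge c\,r^2/\alpha$;
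\item[(d)] if $\A$ is proper, then $\sup_\cP\sB_\cP\ge c\,r^2/\alpha^2$.
\end{enumerate}
\end{theorem}

When $\alpha$ is within logarithmic factors of $r$, the four right-hand sides are $r$, $r^{4/3}$, $r$ and $1$, again up to logarithms. This gives Table~\ref{tab:main}. The upper bound in its last row is simply $\loo\le\log n$.

Take $r=n^{-1/2}$ for illustration. Up to logarithms, the weights of a rate-optimal learner must carry $n^{1/2}$ nats of supersample CMI, its predictions must carry $n^{1/3}$, and both amounts are attainable. Giving up accuracy does not rescue the averaged bounds. By the choices $\alpha=n^{-2/5}$ in (a) and $\alpha=n^{-5/12}$ in (b), for large $n$ the worst-case excess risk plus the worst-case bound is at least $cn^{-2/5}$ in weight space and $cn^{-5/12}$ in function space, for every learner.

\subsection{Scope Of The Results}

Our learners are not computationally efficient, and our results do not say that the bounds are tight for gradient descent. The upper bounds use the distribution-free Rademacher complexity, and they rely on the loss being affine in the predicted probabilities. The exponents in Table~\ref{tab:main} are sharp for learners near the Rademacher rate. We do not determine the full trade-off when $\alpha$ is polynomially larger than $\rho$.

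\section{Related Work}

CMI and its evaluated variant are due to Steinke and Zakynthinou \cite{sz}, and the functional variant to Harutyunyan et al.\ \cite{haru}. Moving expectations outside the square root goes back to \cite{negrea,haghifam20}. Theorems~\ref{thm:main} and~\ref{thm:lower} show that this step is worth a polynomial factor even after optimizing over learners. The leave-one-out construction appeared concurrently in \cite{rammal,haghifam22}; see \cite{lu} for a unified treatment. The expressiveness of these frameworks for VC classes is studied in \cite{sz,haghifam21,haghifam22,hw}. There a single scale suffices, and the main issue is logarithmic factors.

The closest negative results concern convex optimization. Haghifam et al.\ \cite{haghifam23} treat gradient descent. Livni \cite{livni} and Attias et al.\ \cite{attias} lower bound the information in the parameter returned by any accurate learner, and Theorem~\ref{thm:lower}(d) is a pointwise analogue of the latter result. Yueksel \cite{yueksel} proves an accuracy--information trade-off for loss-difference CMI, and notes that it does not cover randomly binarized losses. Parts (a) and (b) of Theorem~\ref{thm:lower} allow improper outputs and randomized predictions, and come with matching upper bounds for all classes of the same range and complexity. They do not apply to chained or lossy bounds \cite{asadi,hafez,sefid}, or to bounds that observe the losses on only one pair of examples \cite{wangmao}.

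Several of our tools are borrowed. Compression through the minimax theorem and medians follows \cite{my,hks}. Using exponential weights at each scale of a chain goes back to \cite{cbl}, and sampling one term of a telescoping sum is the single-term estimator of \cite{rg}. The rule \eqref{eq:gibbs} is an exponential mechanism \cite{mt} over compression sets, and related constructions appear in \cite{lm,df}. The stability of bagging in \eqref{eq:bag} is due to Soloff et al.\ \cite{sbw}. The lower bound adapts the fingerprinting, or score attack, method \cite{dssuv,cwz}. We apply it to a statistic and to its square, and the second application is what handles arbitrary noise.

\section{Proofs}

\subsection{Proof of Lemma \ref{lem:digits}}

\paragraph{Smaller samples.}
Write $R_m=R_m(\F)$. By Jensen's inequality, $mR_m$ is nondecreasing in $m$. Given $m\le n$, repeat each of $m$ points $h=\lfloor n/m\rfloor\ge n/(2m)$ times. A sum of $h$ signs is distributed as a uniform sign times an independent magnitude, whose mean is at least $\sqrt{h/2}$ by Khintchine's inequality. Jensen's inequality over the magnitudes gives $nR_n\ge\sqrt{h/2}\,mR_m$. Hence
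\begin{equation}\label{eq:small}
R_m\le2\rho\sqrt{n/m}\qquad(m\le n).
\end{equation}

\paragraph{One scale.}
Let $1/n\le\gamma\le1$ and $m=\lceil1024\,n\rho^2/\gamma^2\rceil$. Decode a word $((x_l,o_l))_{l\le m}$ as the first $f'$ in the countable subset of $\F$ with $|f'(x_l)-o_l|\le\gamma/4$ for all $l$, or as $0$ if there is none. There are finitely many words over a sample, so it suffices to prove the lemma for $f$ in this countable subset. Fix such an $f$ and a sample. Call a word over the sample \emph{faithful} if each $o_l$ is a nearest point of $\Omega$ to $f(x_l)$. Its decoding then satisfies $|f'-f|\le\gamma/2$ at the inputs in the word.

We claim that for every distribution $Q$ on the sample, some faithful word has $Q(|f'-f|>\gamma)\le1/4$. If $m\ge n$, list the whole sample. Otherwise draw $m$ inputs from $Q$, with empirical measure $Q_m$. The function $\phi(t)=\min\{1,(2|t|/\gamma-1)_+\}$ is $(2/\gamma)$-Lipschitz. Symmetrization and contraction \cite[Lemmas 26.2 and 26.9]{ssbd}, followed by \eqref{eq:small}, give
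\[
\E\sup_{f'\in\F}(Q-Q_m)\,\phi(f'-f)\le\frac4\gamma R_m\le\frac14 .
\]
For the decoded $f'$ we have $Q_m\phi(f'-f)=0$, and $\phi(t)=1$ for $|t|\ge\gamma$. This proves the claim.

By the minimax theorem, there is a distribution on faithful words under which, at each sample input, $|f'-f|>\gamma$ has probability at most $1/4$. Draw $p$ independent words, where $p$ is the least odd integer exceeding $8\log(2n)$. By Hoeffding's inequality, the median of their decodings errs by more than $\gamma$ at a given input with probability at most $e^{-p/8}\le1/(2n)$. So some word of length $pm\le Cn\rho^2\gamma^{-2}\log n$, decoded by this median, approximates $f$ within $\gamma$ on the entire sample.

\paragraph{Digits.}
Let $g_k$ be this approximation for $\gamma=2^{-k}$. Starting from $f_0=0$, define on all of $\X$
\[
b_k=\mathrm{clip}_{[-1,1]}\big(2^k(g_k-f_{k-1})\big),\qquad f_k=f_{k-1}+2^{-k}b_k .
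\]
Then $b_k$ is a fixed function of the concatenated words for $g_1,\dots,g_k$, whose total length is at most $C4^kn\rho^2\log n$.

We show by induction that $|f-f_k|\le2^{-k}$ at each sample input. This holds for $k=0$. The value $f_k$ is the projection of $g_k$ onto $[f_{k-1}-2^{-k},f_{k-1}+2^{-k}]$. By the induction hypothesis, this interval meets $[f-2^{-k},f+2^{-k}]$, which contains $g_k$. The projection lies between $g_k$ and a point of the intersection, so it lies in the second interval. \qed

\subsection{Proof of Lemma \ref{lem:level}}

(a) Let $P_u$ be the law of $W$ given $U=u$. For any $E\subseteq[n]$ and any law $Q$,
\begin{equation}\label{eq:exceptional}
I(W;U\mid z)\le\frac{|E|}{n}\log(en)+\frac1n\sum_{u\notin E}\KL{P_u}{Q}.
\end{equation}
Indeed, let $\bar U$ equal $U$ on $E$ and a dummy symbol elsewhere. Then $I(W;U\mid z)\le H(\bar U)+I(W;U\mid\bar U,z)$. With $b=|E|/n$, the entropy is $b\log n-(1-b)\log(1-b)\le b\log(en)$. The conditional information is at most the last term of \eqref{eq:exceptional}, because the mixture minimizes the average divergence.

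For $k=0$, take $Q$ to be the point mass at the zero function. For $k\ge1$, let $Q$ be the law \eqref{eq:gibbs} on codes for the full sequence $z$, and let $p_u$ be the $Q$-probability that the code uses index $u$. Then $\sum_up_u\le t_k$. Let $P'_u$ be the law on codes used by $\A_k(z_{-u})$, with the original indices retained. Conditioning $Q$ on avoiding $u$ gives $P'_u$ tilted by $e^{-\eta_k\ell_u}$, where $\ell_u\in[0,1]$ is the loss on $z_u$. By Hoeffding's lemma, if $p_u\le\frac12$,
\[
\KL{P'_u}{Q}=-\log(1-p_u)+\eta_k\E_{P'_u}\ell_u+\log\E_{P'_u}e^{-\eta_k\ell_u}\le2p_u+\frac{\eta_k^2}{8}.
\]
Passing from codes to words does not increase the divergence. Let $E$ contain the $\beta n$ exceptional indices and those with $p_u>\frac12$. Each index of the second kind contributes at most $2p_u\log(en)/n$ to \eqref{eq:exceptional}. Thus
\[
\loo(\A,z)\le\beta\log(en)+\frac{2t_k\log(en)}n+\frac{\eta_k^2}8\le\beta\log(en)+3\eta_k^2 .
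\]

(b) There are at most $(4n^2)^{t_k}$ codes. For $k\ge1$, the Gibbs variational principle gives
\[
\E\hL(\A_k(s),s)\le\min_\omega\hL(b_k(\omega),s)+\frac{t_k\log(4n^2)}{\eta_k(n-1)}\le\min_\omega\hL(b_k(\omega),s)+2\eta_k .
\]
Given $f$, substitute the words of Lemma~\ref{lem:digits}. Since $\hL$ is affine and $\sum_k\pi_k=1$,
\[
\sum_k\pi_k\E\hL(\A_k(s),s)\le\hL\Big(\sum_{k\ge1}2^{-k}b_k(\omega_k),s\Big)+2\sum_k\pi_k\eta_k\le\hL(f,s)+2^{-\kappa-1}+2\sum_k\pi_k\eta_k .
\]
Now use $2^{-\kappa-1}<\rho$ and \eqref{eq:sums}.

(c) Part (a) and Theorem~\ref{thm:source} give $\gen_\cP(\A_k)\le\sqrt3\,\eta_k$. Combine this with (b), \eqref{eq:sums} and $\E\inf_f\hL(f,s)\le\inf_f\cL(f)$. \qed

\subsection{Proof of Lemma \ref{lem:seed}}

Write $\Delta(s)=\sum_u|\xi(s_{-u})-\xi(s)|$, with $\xi=0$ on the empty sequence. We use induction on the length $m$; the case $m=1$ is immediate. For $m\ge2$, let $a$ and $p$ be the fractions of entries smaller than $s_1$ and equal to $s_1$, respectively. Then $a\le1-p$, and conditioning on the first entry of the rearrangement gives
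\[
\xi(s)=a+p\,\xi(s_{-1}).
\]
In particular $|\xi(s_{-1})-\xi(s)|=|(1-p)\xi(s_{-1})-a|\le1-p$.

For $u\ge2$, the corresponding fractions $a_u,p_u$ for $s_{-u}$ satisfy
\[
a_u-a=\frac{a-\mathbf 1\{s_u<s_1\}}{m-1},\qquad p_u-p=\frac{p-\mathbf 1\{s_u=s_1\}}{m-1}.
\]
The sums of their absolute values are at most $\frac{2m}{m-1}a(1-a)$ and $\frac{2m}{m-1}p(1-p)$. Each is at most $4(1-p)$. Writing $s_{-1,-u}$ for $s$ with both entries removed, we have
\[
\xi(s_{-u})-\xi(s)=(a_u-a)+(p_u-p)\,\xi(s_{-1,-u})+p\big(\xi(s_{-1,-u})-\xi(s_{-1})\big).
\]
Summing over $u$ gives $\Delta(s)\le9(1-p)+p\,\Delta(s_{-1})\le9$. \qed

\subsection{Proof of Theorem \ref{thm:main}(a)}

A nonconstant sequence of length $m$ has $G\ge m$ distinct rearrangements. Conditionally on its multiset, the probability that $K=k$ is therefore within $1/m$ of $\pi_k$.

\paragraph{Training error.}
On constant samples the training loss is zero. Otherwise condition on the multiset, which determines $\E\hL(\A_k(s),s)$ for each $k$. By Lemma~\ref{lem:level}(b), the expected excess training loss is at most $C\rho\log^2n+(\kappa+1)/(n-1)\le C\rho\log^2n$.

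\paragraph{Information.}
If $z$ is constant, then $\loo(\A,z)=0$. Otherwise let $\beta(z)$ be the fraction of indices $u$ for which $z_{-u}$ is constant or $K(z_{-u})\ne K(z)$. At most one index is of the first kind. For an index of the second kind, some threshold $2^{-k}$ lies between $\xi(z)$ and $\xi(z_{-u})$. By Lemma~\ref{lem:seed},
\[
\beta(z)\le\frac1n+\sum_{k=1}^\kappa\min\Big\{1,\frac{9}{n\,|\xi(z)-2^{-k}|}\Big\}.
\]
Condition on a nonconstant multiset. Each summand is a unimodal function of $\xi$ bounded by $1$. Its average over a grid of $G\ge n$ points thus exceeds its integral over $[0,1]$ by at most $2/n$, and that integral is at most $C\log n/n$. Hence $\E\beta(z)\le C\log^2n/n$. Since $\pi_k\ge1/n$, we also have $\Pr(K(z)=k)\le2\pi_k$. Lemma~\ref{lem:level}(a) with $k=K(z)$ now gives
\[
\sB_\cP(\A)\le2\sqrt3\sum_k\pi_k\eta_k+C\sqrt{\frac{\log^3n}{n}}\le C\rho\log^2n .
\]
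The bound on the excess risk follows from these two estimates and Theorem~\ref{thm:source}. \qed

\subsection{Proof of Theorem \ref{thm:main}(b)}

Let $N=2n+1$. Fix inputs $x_1,\dots,x_N$, draw independent uniform labels $y_1,\dots,y_N$, and let $\cP_y$ be uniform on the $N$ labeled points. Generate $z$ from independent uniform indices $j_1,\dots,j_n\in[N]$. All expectations below include the labels $y$.

For $0\le m\le n-1$, let $p_m$ be the $\mathrm{Binomial}(n-1,1/N)$ probability of $m$, and let
\[
\Gamma(m)=\frac1N\sum_{j=1}^N\E\big[y_jg_W(x_j)\mid j\text{ occurs $m$ times among the training indices}\big].
\]
An unseen label is independent of $W$, so $\Gamma(0)=0$. The expected test correlation of the learner is $\bar\Gamma=\sum_mp_m\Gamma(m)$.

Put $a_m=\mathrm{sign}(\Gamma(m+1)-\Gamma(m))$ for $m\le n-2$, and $a_{n-1}=0$. Let $m_i=|\{l\ne i:j_l=j_i\}|$ and $\phi(i)=a_{m_i}y_{j_i}V_i$. Let $U'$ be an independent copy of $U$. Both $m_U$ and $m_{U'}$ have law $(p_m)$. Given $m_{U'}=m$, the omitted example has index $j_{U'}$ with probability $(m+1)/n$. Consequently
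\[
\E\phi(U)=\sum_mp_ma_m\Gamma(m),\qquad
\E\phi(U')=\sum_mp_ma_m\Big[\frac{m+1}n\Gamma(m)+\frac{n-1-m}n\Gamma(m+1)\Big],
\]
with sums over $m\le n-2$. Given the indices and labels, the divergence between the laws of $(V,U)$ and $(V,U')$ is $\floo(\A,z)$. Since $|\phi|\le1$, Pinsker's inequality gives
\[
\sum_{m\le n-2}p_m\frac{n-1-m}{n}\,|\Gamma(m+1)-\Gamma(m)|\le\sqrt2\,\E_y\sB^f_{\cP_y}.
\]
We have $p_{m+1}/p_m=\frac{n-1-m}{2n(m+1)}\le\frac12$, so $\sum_{l>m}p_l\le2p_{m+1}\le p_m\frac{n-1-m}n$. Summation by parts yields
\[
\bar\Gamma=\sum_{m\le n-2}\Big(\sum_{l>m}p_l\Big)\big(\Gamma(m+1)-\Gamma(m)\big)\le\sqrt2\,\E_y\sB^f_{\cP_y}.
\]
With $\hat R=\E_y\sup_f\frac1N\sum_jy_jf(x_j)$ we have $\E_y\exc_{\cP_y}=(\hat R-\bar\Gamma)/2$. Hence $\E_y[\exc_{\cP_y}+\sB^f_{\cP_y}]\ge\hat R/2$. Take the supremum over the inputs and use $R_N\ge\frac nNR_n\ge\frac25R_n$. \qed

\subsection{Proof of Corollary \ref{cor:multi}}

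If $n<64$ or $q^{3/2}\rho\ge1$, a constant learner suffices. Otherwise $q\le n^{1/3}$, and $\gamma_k=2^{-k}/(2q)\ge1/n$ for $k\le\kappa$. Apply the one-scale construction of Lemma~\ref{lem:digits} to each coordinate. This gives $g_k$ with $\|g_k-f\|_\infty\le\gamma_k$ on the sample, from a word of length at most $Cq^34^kn\rho^2\log n$. Starting from $f_0=0$, put
\[
e_k=(g_k-\gamma_k\mathbf 1-f_{k-1})_+,\qquad b_k=e_k/\|e_k\|_1,\qquad f_k=f_{k-1}+2^{-k}b_k,
\]
with $b_k$ uniform where $e_k=0$. Then $\|f_k\|_1=1-2^{-k}$. If $f_{k-1}\le f$ at a sample input, then there $e_k\le f-f_{k-1}$ and $\|e_k\|_1\ge2^{-k+1}-2q\gamma_k=2^{-k}$. So $2^{-k}b_k\le e_k$ and $f_k\le f$.

Let $\A_0$ output the uniform classifier $b_0$. On the sample, the loss of $\sum_k\pi_kb_k$ exceeds that of $f$ by at most $2^{-\kappa}$. The proofs of Lemma~\ref{lem:level} and Theorem~\ref{thm:main}(a) now apply, with the bound on $\eta_k$ multiplied by $q^{3/2}$. \qed

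\subsection{Proof of Theorem \ref{thm:upper}}

\paragraph{Weights.}
Draw $K\sim\pi$ independently of the data and run $\A_K$. Lemma~\ref{lem:level}(c) bounds the excess risk. Since $K$ is independent of $U$, Lemma~\ref{lem:level}(a) and \eqref{eq:sums} give, for every $z$,
\[
I(W;U\mid z)\le I(W;U\mid z,K)\le3\sum_k\pi_k\eta_k^2\le C\rho\log^2n .
\]

\paragraph{Predictions: the learner.}
Let $m=\lfloor n/2\rfloor$. Build $\A_k,\pi_k,\eta_k$ for the class $\F/(1-\delta)$, with $m$ in place of $n$. These learners take $m-1$ examples. Since $mR_m\le nR_n$, their complexity parameter is at most $C\rho$.

Choose $k_0\ge1$ with $2^{-k_0}\le(\delta\rho^2)^{1/3}<2^{-k_0+1}$, and let $\varepsilon=\sum_{k>k_0}\pi_k\le2^{-k_0}\le\frac12$. On a training sample $s$, form two functions.
\begin{itemize}
\item Draw $K$ from $\pi$ conditioned on $K\le k_0$. Let $b$ be the classifier returned by $\A_K$ on a uniformly random subsample of size $m-1$.
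\item Let $T_s$ be the average, over all subsamples $s'$ of size $m-1$, of $\sum_{k>k_0}\pi_k\,\E g_{\A_k(s')}$. Thus $|T_s|\le\varepsilon$.
\end{itemize}
The learner predicts independent signs with mean
\[
g_W=(1-\delta)\big((1-\varepsilon)b+T_s\big)\in[-1+\delta,1-\delta].
\]
Subsamples of i.i.d.\ data are i.i.d., and $\cL-\frac12$ is linear. Hence $\E\cL(W)-\frac12=(1-\delta)\sum_k\pi_k(\E\cL(\A_k)-\frac12)$, and Lemma~\ref{lem:level}(c) gives $\exc_\cP\le C\rho\log^2n$ relative to $\F$.

\paragraph{Predictions: the information.}
Fix $z\in\Z^n$, and let $V$ be the predictions on any fixed list of at most $2n$ inputs. We use
\[
I(V;U\mid z)\le I(b;U\mid z)+I(V;U\mid b,z).
\]

For the first term, generate the subsample as follows. Draw a uniform $m$-subset $M$ of $[n]$, independently of $U$. Remove $U$ if $U\in M$, and otherwise remove a uniform element of $M$. By symmetry, the result is a uniform $(m-1)$-subset of $[n]\setminus\{U\}$. Given $M$ and $K$, the law of $b$ for $u\notin M$ is the average of its laws for $u\in M$. Therefore
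\[
I(b;U\mid z)\le I(b;U\mid z,M,K)\le\frac mn\,\E\,\loo(\A_K,z_M)\le C2^{k_0}\rho^2\log^2n .
\]

For the second term, fix an input $x$. Let $M'$ be a uniform $(m-1)$-subset of $[n]$, and put $p=(m-1)/n\le\frac12$. There is a function $h$ with $|h|\le\varepsilon$ such that $T_{z_{-u}}(x)=\E[h(M')\mid u\notin M']$. With $\bar T(x)=\E h(M')$,
\[
T_{z_{-u}}(x)-\bar T(x)=-\frac{\mathrm{Cov}(h(M'),\mathbf 1\{u\in M'\})}{1-p}.
\]
The covariance matrix of the $n$ indicators has operator norm $p(1-p)n/(n-1)$. It follows that
\begin{equation}\label{eq:bag}
\sum_u\big(T_{z_{-u}}(x)-\bar T(x)\big)^2\le\frac{p}{1-p}\cdot\frac n{n-1}\,\mathrm{Var}(h(M'))\le2\varepsilon^2 .
\end{equation}
The divergence between signs with means $a$ and $a'$ is at most $(a-a')^2/(1-a'^2)$, and $1-a'^2\ge\delta$ when $|a'|\le1-\delta$. Given $b$, compare the law of $V$ with the law obtained by using $\bar T$ in place of $T_{z_{-U}}$. By \eqref{eq:bag}, $I(V;U\mid b,z)\le2n\cdot2\varepsilon^2/(n\delta)$. Altogether,
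\[
I(V;U\mid z)\le C2^{k_0}\rho^2\log^2n+4\cdot4^{-k_0}/\delta\le C\delta^{-1/3}\rho^{4/3}\log^2n .
\]

\paragraph{Supersamples.}
Let $O$ be $W$ in case (a) and $\tilde V$ in case (b). The bits of $S$ are independent, so $I(O;S\mid\tilde Z)\le\sum_iI(O;S_i\mid S_{-i},\tilde Z)$. Fix $i$ and $S_{-i}$. Let $z$ consist of the $n-2$ examples selected from the other pairs, followed by both members of pair $i$. Let $P_u$ be the law of $O$ after training on $z_{-u}$, and let $\bar P=\frac1n\sum_uP_u$. Both learners ignore the order of their input, so the $i$th term is at most
\[
\tfrac12\,\E\big[\KL{P_{n-1}}{\bar P}+\KL{P_n}{\bar P}\big]=\E\,\frac1n\sum_u\KL{P_u}{\bar P},
\]
where the equality is by exchangeability. The right-hand side is a leave-one-out information with at most $2n$ evaluation points, which we have just bounded. \qed

\subsection{Proof of Lemma \ref{lem:class}}

Call $j$ the \emph{block} of the input $(j,v)$. Taking one input in each block and $w_j=\pm re_1$ shows that $R_n\ge r$.

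For the upper bound, suppose block $j$ contains $N_j\ge1$ of the inputs, and let $Y_j$ be the sum of $\sigma_iv_i$ over them. Each coordinate $Y$ of $Y_j$ satisfies $\E e^{Y^2/(4N_j)}\le\sqrt2$. Hence $\E\|Y_j\|_\infty^2\le4N_j\log(\sqrt2D)\le9N_j\log n$. By Cauchy--Schwarz,
\[
nR_n\le r\sqrt n\,\Big(\sum_j\E\|Y_j\|_\infty^2\Big)^{1/2}\le3rn\sqrt{\log n}.
\]

For the excess risk, let $\chi_1,\dots,\chi_n$ be independent and uniform among the $2D$ signed coordinate functions $v\mapsto\pm v_l$. Draw $(j,v)$ uniformly and set $y=\chi_j(v)$. The predictor $r\chi_j(v)$ lies in $\F_r$ and has correlation $r$ with the label. Put
\begin{equation}\label{eq:corr}
c_j=\E_v[\chi_j(v)\,g_W(j,v)].
\end{equation}
If the labels in block $j$ are replaced by fair signs, then $\chi_j$ is independent of $W$, and Bessel's inequality gives $\E c_j^2\le1/D$. The likelihood ratio of the original experiment to this one has second moment $(1+1/n)^{n-1}\le e$. In the original experiment, then, $\E c_j\le\sqrt e/n\le0.6\,r$. The average excess risk is at least $(r-0.6\,r)/2$. \qed

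\subsection{Proof of Theorem \ref{thm:lower}}

\paragraph{Step 1: the distributions.}
Take $\varepsilon=\max\{16\alpha,r^{2/3}\}$ for part (b), and $\varepsilon=16\alpha$ for the other parts. In all cases $\varepsilon\le\frac12$. Put
\[
d=\lfloor nr^2/\varepsilon^2\rfloor\ge4,\qquad N=n/d,\qquad\vartheta=8\alpha/\varepsilon\le\tfrac12 .
\]
Then
\begin{equation}\label{eq:params}
256\log n\le\frac{\varepsilon^2}{r^2}\le N\le\frac{2\varepsilon^2}{r^2},
\qquad
\sqrt N\le\vartheta N\le\frac{16\alpha\varepsilon}{r^2}.
\end{equation}
For $j\in[d]$, independently draw a uniform signed coordinate function $\chi_j$ and a uniform $\theta_j\in[0,\vartheta]$. Under $\cP_{\theta,\chi}$, the input $(j,v)$ is uniform on $[d]\times\{\pm1\}^D$ and $\E[y\mid j,v]=\theta_j\chi_j(v)$. All expectations below include $(\theta,\chi)$. The predictor equal to $\varepsilon\chi_j(v)$ on the first $d$ blocks and to zero elsewhere lies in $\F_r$. With $c_j$ as in \eqref{eq:corr}, the accuracy of $\A$ therefore gives
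\begin{equation}\label{eq:accuracy}
\frac1d\sum_j\E[\theta_jc_j]\ge\frac{\varepsilon\vartheta}2-2\alpha=\frac{\varepsilon\vartheta}4 .
\end{equation}

\paragraph{Step 2: comparing training and held-out examples.}
We treat both settings together. The \emph{pool} is $z$, with $M=n$ examples, or $\tilde Z$, with $M=2(n-1)$. The observation $O$ is either $W$ or the vector $V$ of predictions on the pool. Let $I$ be the mean over $(\theta,\chi)$ of the relevant one of $\sI,\sI^f,\sJ,\sJ^f$. Let $T$ be the index of a uniform training example, and $T'$ that of a uniform held-out example.

Let $a(i)$ be any function of the index $i$, the pool, $O$ and $(\theta,\chi)$, with $|a|\le H$. We claim that
\begin{align}
|\E a(T)-\E a(T')|&\le4\sqrt{I\,(\E a(T)^2+\E a(T')^2)}\label{eq:swap0}\\
&\le8\sqrt{I\,\E a(T)^2}+16HI .\label{eq:swap}
\end{align}
For laws $P,Q$ with densities $p,q$, Cauchy--Schwarz and $\int(\sqrt p-\sqrt q)^2\le\KL PQ$ give
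\[
|\E_Pa-\E_Qa|\le\sqrt{2\,\KL PQ\,(\E_Pa^2+\E_Qa^2)}.
\]
Let $T''$ be an independent uniform index of the pool. We apply this inequality to joint laws that include the pool and $(\theta,\chi)$.
\begin{itemize}
\item In the leave-one-out setting, compare $(O,T')$ with $(O,T'')$. The divergence is $I$, and the second law is the mixture of those of $(O,T')$ and $(O,T)$ with weights $1/n$ and $1-1/n$.
\item In the supersample setting, compare $(O,T)$ with $(O,T'')$. The divergence is the mean of $\frac1{n-1}\sum_iI(O;S_i\mid\tilde Z)$, which is at most $I$ because the $S_i$ are independent. The mixture weights are both $\frac12$.
\end{itemize}
Either case gives \eqref{eq:swap0}. Now write $x=\E a(T')^2$ and $y=\E a(T)^2$, and apply \eqref{eq:swap0} to $a^2$:
\[
x-y\le4H\sqrt{I(x+y)}\le\tfrac12(x+y)+8H^2I .
\]
So $x+y\le4y+16H^2I$, which gives \eqref{eq:swap}.

In the leave-one-out setting, Pinsker's inequality conditionally on the pool also gives
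\begin{equation}\label{eq:pinsker}
|\E a(T)-\E a(T')|\le2HB,
\end{equation}
where $B$ is the mean over $(\theta,\chi)$ of $\sB$ or $\sB^f$, according to the observation.

\paragraph{Step 3: the statistics.}
Write $((j_i,v_i),y_i)$ for the examples in the pool. Let $N_j$ be the number of them in block $j$, and let $\mu=M/d\ge N$. Define
\[
A_j=\mathbf 1\{N_j\le2\mu\}\,c_j\quad\text{if }O=W,
\qquad
A_j=\frac{\mathbf 1\{N_j\le2\mu\}}{\mu}\sum_{i:\,j_i=j}\chi_j(v_i)V_i\quad\text{if }O=V .
\]
In both cases $|A_j|\le2$. By the Chernoff bound and \eqref{eq:params}, some block has $N_j>2\mu$ with probability at most $de^{-\mu/3}\le1/n\le\varepsilon/8$. The indicators thus change $\frac1d\sum_j\E[\theta_jA_j]$ by at most $\varepsilon\vartheta/8$.

For $O=V$, put $a(i)=\theta_{j_i}\chi_{j_i}(v_i)V_i$. Then $\E a(T')$ is the left-hand side of \eqref{eq:accuracy}. Without the indicators, $\frac1d\sum_j\E[\theta_jA_j]$ is a convex combination of $\E a(T)$ and $\E a(T')$. By \eqref{eq:swap0},
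\begin{equation}\label{eq:signal}
\frac1{d\vartheta}\sum_j\E[\theta_jA_j]\ge\frac\varepsilon8-6\sqrt I\cdot\mathbf 1\{O=V\}.
\end{equation}

Next suppose $\theta_j=0$. Then $\chi_j$ is independent of the pool and of $O$. We obtain
\begin{equation}\label{eq:null}
\E[A_j\mid\theta_j=0]=0,\qquad
\E[A_j^2\mid\theta_j=0]\le s_0:=\begin{cases}1/D&\text{if }O=W,\\ 6/N&\text{if }O=V.\end{cases}
\end{equation}
The mean vanishes by the random sign of $\chi_j$, and the bound for $W$ is Bessel's inequality. For $V$, let $G$ be the matrix $(\langle v_i,v_l\rangle/D)$ indexed by the examples in block $j$. Averaging over $\chi_j$ turns $(\sum_i\chi_j(v_i)V_i)^2$ into $V^\top GV\le N_j(1+\|G-\mathrm{Id}\|_F)$. Given the block assignments, $\E\|G-\mathrm{Id}\|_F\le N_j/\sqrt D\le2$. So the second moment is at most $6\mu/\mu^2\le6/N$.

\paragraph{Step 4: the response to $\theta_j$.}
Let $\phi_j=A_j$ for all $j$, or $\phi_j=A_j^2$ for all $j$, and set $h_j(t)=\E[\phi_j\mid\theta_j=t]$. The parameter $\theta_j$ affects $\phi_j$ only through the training labels. Thus $h_j$ is a polynomial, and
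\[
h_j'(t)=\E\Big[\phi_j\sum_{i\text{ training},\ j_i=j}\lambda_i\ \Big|\ \theta_j=t\Big],
\qquad
\lambda_i=\frac{y_i\chi_{j_i}(v_i)}{1+\theta_{j_i}y_i\chi_{j_i}(v_i)}\in[-2,2].
\]
Take $a(i)=\mathrm{sign}(h_{j_i}'(\theta_{j_i}))\,\phi_{j_i}\lambda_i$, so that $|a|\le8$. The score $\lambda_i$ of a held-out example has mean zero given the inputs, $O$ and $(\theta,\chi)$. Hence $\E a(T')=0$, while
\begin{equation}\label{eq:response}
\frac1d\sum_j\int_0^\vartheta|h_j'|=\frac{\vartheta(n-1)}d\,\E a(T)\le\vartheta N\,\E a(T).
\end{equation}
Since $\phi_j$ vanishes when $N_j>2\mu$,
\[
\E a(T)^2\le\frac{8\mu}{n-1}\sum_j\E\phi_j^2\le\frac{16}d\sum_j\E\phi_j^2 .
\]
Put $\tau=\vartheta N\sqrt I$. By \eqref{eq:params}, $\sqrt I\le\tau/\sqrt N\le\tau$. Combining \eqref{eq:swap} with \eqref{eq:response} gives
\begin{equation}\label{eq:variation}
\frac1d\sum_j\sup_{t\le\vartheta}|h_j(t)-h_j(0)|\le32\,\tau\Big(\frac1d\sum_j\E\phi_j^2\Big)^{1/2}+128\,\tau^2 .
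\end{equation}

\paragraph{Step 5: parts (a) and (b).}
Let $s_1=\frac1d\sum_j\E A_j^2$. Apply \eqref{eq:variation} with $\phi_j=A_j^2$, using $A_j^4\le4A_j^2$ and \eqref{eq:null}. This gives $s_1\le s_0+64\tau\sqrt{s_1}+128\tau^2$, and so
\[
\sqrt{s_1}\le\sqrt{s_0}+C\tau .
\]
In words, a learner that reveals little cannot place much noise in the unknown direction $\chi_j$.

Now apply \eqref{eq:variation} with $\phi_j=A_j$. Since $h_j(0)=0$, its left-hand side is at least the left-hand side of \eqref{eq:signal}. When $O=V$ we also have $\sqrt I\le\tau/\sqrt N\le\tau\sqrt{s_0}$. In both cases,
\[
\varepsilon\le C\tau(\sqrt{s_0}+\tau).
\]
Hence $\tau^2\ge c\min\{\varepsilon,\varepsilon^2/s_0\}$, and \eqref{eq:params} yields
\[
I=\frac{\tau^2}{(\vartheta N)^2}\ge\frac{c\,r^4}{\alpha^2}\min\Big\{\frac1\varepsilon,\frac1{s_0}\Big\}.
\]
In part (a), $s_0=n^{-2}\le\varepsilon$. In part (b), $s_0\le6r^2/\varepsilon^2\le6\varepsilon$. So $I\ge cr^4/(\alpha^2\varepsilon)$ in both. A supremum over $\cP$ is at least the mean over $(\theta,\chi)$, which proves (a) and (b).

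\paragraph{Step 6: parts (c) and (d).}
Here we work in the leave-one-out setting with $\phi_j=A_j$, and use \eqref{eq:pinsker} in place of \eqref{eq:swap0} and \eqref{eq:swap}.

For (c), take $O=V$. The right-hand side of \eqref{eq:signal} becomes $\varepsilon/8-2B$. By \eqref{eq:response}, the left-hand side is at most $16\vartheta NB$. Thus $B\ge c\varepsilon/(\vartheta N)\ge cr^2/\alpha$.

For (d), take $O=W$ and redefine $A_j$ as $c_j$ clipped to $[-4\varepsilon,4\varepsilon]$. Properness gives $\frac1d\sum_jc_j^2\le nr^2/d\le2\varepsilon^2$, and $|c_j-A_j|\le c_j^2/(16\varepsilon)$. So \eqref{eq:accuracy} gives $\frac1{d\vartheta}\sum_j\E[\theta_jA_j]\ge\varepsilon/8$. Clipping is odd, so $h_j(0)=0$ still holds, as does \eqref{eq:response}. Now $|a|\le8\varepsilon$, and \eqref{eq:pinsker} gives $\varepsilon/8\le16\,\varepsilon\vartheta NB$. Hence $B\ge c/(\vartheta N)\ge cr^2/\alpha^2$. \qed

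\end{document}
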